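# An axiomatic characterization of generalized entropies under approximate strong additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all continuous entropies for which Shannon's strong additivity, applied to any number of large subsystems, holds up to an error $o(\log n)$, where $n$ is the number of outcomes. Symmetry, expandability and maximality are not assumed. Up to an additive dimension term and $o(\log n)$, these entropies are exactly the integrals, over positions and scales, of a continuous function of the local shape of the distribution. The dimensions generated by two multiplicatively independent integers suffice.

The family is infinite dimensional. It contains concave, non-symmetric entropies that are continuous, expandable, maximal at the uniform distribution and strongly additive within $\varepsilon$, yet differ from the Shannon entropy by order $\varepsilon\log n$. In contrast, approximate strong additivity with the exponential escort mean of the Nath and Rényi entropies has no such new solutions, even without continuity or symmetry.

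## 1. Introduction

The Shannon, Nath, Rényi and Havrda–Charvát–Tsallis entropies each obey a law of strong additivity, which computes the entropy of a joint distribution from its marginal and conditional distributions. The classical uniqueness theorems [1–4] combine this law with continuity, expandability and maximality. Ilić and Stanković [5], following [6], proposed replacing the last two axioms by analyticity in the dimension, a condition motivated by asymptotic analysis. In their axioms the joint distribution is a rectangular array listed row by row, and no symmetry is postulated.

This raises two questions. What does strong additivity determine without the auxiliary axioms? What does it determine when, as is usual in asymptotic analysis, it holds only to leading order?

A term depending on the dimension must be allowed in either answer. For example, the Shannon entropy plus $\log n$ is strongly additive. Its value at the uniform distribution is $2\log n$, so analyticity in the dimension cannot exclude it.

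Symmetry is known to be unnecessary when the exact chain rule is assumed for rows of unequal lengths [7]; see [8] for a related functional equation. The stability results surveyed in [9] concern equations such as recursivity and the fundamental equation of information. To our knowledge, the approximate solutions of the rectangular law have not been described. We obtain the following results.

* The continuous entropies that obey Shannon's law to leading order are, up to a dimension term and $o(\log n)$, exactly the *multiscale entropies* defined below (Theorem 2.1).
* For continuous entropies, an error $\varepsilon$ in Shannon's law permits a deviation of order $\varepsilon\log n$ from the exact solutions, and no more. Expandability, maximality and concavity do not prevent this deviation, but symmetry does (Theorems 3.1 and 3.3).
* A single exact identity on $b_1b_2$ outcomes characterizes the Shannon entropy among continuous functions, up to scale and constants, if and only if $\log b_1/\log b_2$ is irrational (Corollary 3.2).
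* For the Nath and Rényi law, an error $\varepsilon$ permits a deviation of only $\varepsilon$ from the exact solutions, with no further axiom (Theorem 4.1).

The new entropies depend on the order of the outcomes. They therefore apply to ordered sample spaces, such as the bins of a histogram.

Several ideas come from other fields. Averages over positions and scales, and their comparison with randomly placed grids, are used in fractal geometry by Furstenberg [10], Hochman [11] and Hochman–Shmerkin [12]. The last step of Theorem 2.1 parallels Cuneo's theorem on asymptotically additive potentials [13]. The examples resemble Brooks' counting quasimorphisms [14], and the role of two independent bases recalls [15, 16]. We also use the limiting arguments of Hyers [17] and Baker [18].

Section 2 characterizes the multiscale entropies, and Section 3 draws the consequences for the Shannon entropy. Sections 4 and 5 treat the Nath and Tsallis entropies.

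## 2. Multiscale entropy

Logarithms are natural. Let $\Delta_n$ be the set of distributions on $\{0,\dots,n-1\}$, regarded as measures on the line. We write $U_n$ for the uniform distribution and $\delta_i$ for a point mass.

For $P\in\Delta_n$ and $Q_0,\dots,Q_{n-1}\in\Delta_m$, the joint distribution $PQ\in\Delta_{nm}$ gives mass $p_kQ_k(j)$ to the point $km+j$. If all $Q_k$ equal $Q$, it is denoted by $P\star Q$.

Throughout, $\Sigma$ is a nonempty set of integers greater than one that is closed under multiplication. The main case is $\Sigma=\{2,3,\dots\}$. We call $\Sigma$ *nonlacunary* if it contains $b_1,b_2$ with $\log b_1/\log b_2$ irrational. In that case the ratios of elements of $\Sigma$ are dense in $(0,\infty)$.

An *entropy* is any sequence of functions $H_n:\Delta_n\to\mathbb R$, $n\in\Sigma$. A *dimension term* is a function $a:\Sigma\to\mathbb R$ with $a(nm)=a(n)+a(m)$. The *defect* of $H$ is the supremum of

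$$
\Big|H_{nm}(PQ)-H_n(P)-\sum_kp_kH_m(Q_k)\Big| \tag{1}
$$

over all $n,m\in\Sigma$ and all distributions. Dimension terms and the Shannon entropy $S_n(P)=-\sum p_i\log p_i$ have defect zero.

If $n=m_1\cdots m_k$, an outcome of $P\in\Delta_n$ has mixed radix digits $X_1,\dots,X_k$, with $X_1$ the most significant. Let $H(X_j|X_{<j})$ be the expected value of $H_{m_j}$ at the conditional distribution of $X_j$ given the preceding digits. We consider two axioms.

**MA1:** Every $H_n$ is continuous.

**MA2:** For every $\tau>0$ there is $m_0$ such that, whenever $n=m_1\cdots m_k$ with all $m_j\in\Sigma$ and $m_j\ge m_0$,

$$
\Big|H_n(P)-\sum_{j=1}^kH(X_j|X_{<j})\Big|\le\tau\log n\qquad(P\in\Delta_n).
$$

If the defect is at most $\varepsilon$, the left side is at most $(k-1)\varepsilon$. Thus finite defect implies MA2.

Let $\mathcal M$ be the compact space of probability measures on $[0,1]$, with the weak topology. A *kernel* is a continuous function $g:\mathcal M\to\mathbb R$ that vanishes at point masses. The variance is an example.

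For a *window* $I=[x,x+r)$, let $P^I\in\mathcal M$ be $P$ conditioned on $I$ and rescaled by $y\mapsto(y-x)/r$. The *multiscale entropy* with kernel $g$ is

$$
E^g_n(P)=\int_1^n\!\!\int_{\mathbb R}P(I)\,g(P^I)\,\frac{dx\,dr}{r^2}, \tag{2}
$$

where windows of mass zero contribute zero. Since $\int P(I)\,dx=r$, we have $|E_n^g|\le\sup|g|\cdot\log n$.

**Theorem 2.1.** *Let $\Sigma$ be nonlacunary and let $H$ satisfy MA1. Then $H$ satisfies MA2 if and only if there are a dimension term $a$ and a kernel $g$ such that*

$$
H_n(P)=a(n)+E_n^g(P)+o(\log n) \tag{3}
$$

*uniformly in $P\in\Delta_n$.*

The hypothesis on $\Sigma$ is necessary. If it fails, $\Sigma$ consists of powers of one integer $b$. The expected sum of the base $b$ digits then has defect zero. Its values at point masses differ by order $\log n$, which (3) does not allow.

The proof uses three lemmas. A *grid kernel* is a Lipschitz function $\gamma$ on some $\Delta_m$ that vanishes at the vertices. We extend it to nonnegative vectors by $\gamma(v)=|v|\gamma(v/|v|)$, where $|v|=\sum v_i$. Let $L$ be the Lipschitz constant of the extension for the $\ell^1$ norm.

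Divide each window into $m$ equal half-open *cells*. For a finitely supported measure $\mu$, let $v_{x,r}(\mu)$ be the vector of cell masses, and put

$$
W^\gamma(\mu)=\int_0^\infty\!\!\int_{\mathbb R}\gamma(v_{x,r}(\mu))\,\frac{dx\,dr}{r^2}.
$$

This is homogeneous in $\mu$ and invariant under translations and dilations of the line. Through the cell masses, $\gamma$ is also a bounded Borel function on $\mathcal M$. Formula (2) then defines $E_n^\gamma$, which is the part of $W^\gamma$ with $1\le r\le n$.

**Lemma 2.2.** *The entropy $W^\gamma$ is continuous, has defect at most $8mL$, and satisfies $|W^\gamma-E_n^\gamma|\le2mL$ on $\Delta_n$. Every multiscale entropy satisfies MA1 and MA2.*

**Proof.** We use two estimates.

(A) The windows that contain two given points in different cells have measure at most $m$. Indeed, if the points are at distance $t$, then $r>t$ and a cell boundary separates them. The measure is therefore at most $\int_t^\infty mt\,r^{-2}dr=m$.

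(B) Suppose that $\mu'$ arises from $\mu$ by moving each atom by at most $t$. Then

$$
\int\|v_{x,r}(\mu)-v_{x,r}(\mu')\|_1\,dx\le2mt\,\mu(\mathbb R).
$$

Hence the part of $W^\gamma$ with $r\ge t$ changes by at most $2mL\,\mu(\mathbb R)$.

By (A) and dominated convergence, $W^\gamma$ is finite and continuous on $\Delta_n$. Windows with $r\le1$ contribute nothing. Moving all atoms to $0$ and applying (B) gives $|W^\gamma-E_n^\gamma|\le2mL$.

Let $\mu=PQ$ have rows of length $b$. Let $\mu_k$ be its restriction to $[kb,(k+1)b)$, and put $\bar\mu=\sum p_k\delta_{kb}$. The difference in (1) is

$$
W^\gamma(\mu)-W^\gamma(\bar\mu)-\sum_kW^\gamma(\mu_k).
$$

Apply (B) to the pair $\mu,\bar\mu$ and to each pair $\mu_k,p_k\delta_{kb}$. The windows with $r\ge b$ contribute at most $4mL$.

For $r<b$, the measure $\bar\mu$ contributes nothing. If the window contains no multiple of $b$, the other terms cancel. Suppose that it contains a multiple $z$, in the cell $J$. As $\gamma$ vanishes on the coordinate axes, $|\gamma(v_{x,r}(\nu))|\le L\nu(I\setminus J)$ for every measure $\nu$. The integrand is therefore at most $2L\mu(I\setminus J)$ in absolute value.

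Each atom is at distance less than $b$ from at most two such points $z$. By (A), these windows contribute at most $4mL$. This proves the bound on the defect.

Now let $g$ be a kernel. Dominated convergence gives MA1 for $E^g$. By uniform continuity, $g$ is a uniform limit of the functions $g(\sum v_i\delta_{i/m})$ of the cell masses. Their Bernstein polynomials are grid kernels. So for each $\beta>0$ there is a grid kernel with $|E_n^g-E_n^\gamma|\le\beta\log n$ for all $n$.

The error in MA2 for $E^g$ is then at most $2\beta\log n+O_\gamma(k)$. Since $k\le\log n/\log m_0$, MA2 follows. ∎

The next lemma recovers expandability and translation invariance from the two independent bases.

**Lemma 2.3.** *Let $\Sigma$ be nonlacunary and let $H$ satisfy MA2. The limit $a(n)=\lim_k H_{n^k}(\delta_0)/k$ exists and is a dimension term. Put $G=H-a$ and fix $K$. If $n,n'\in\Sigma\cap[N,N^K]$, and $P\in\Delta_n$ and $P'\in\Delta_{n'}$ are equal or translates as measures, then*

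$$
G_n(\delta_i)=o(\log N),\qquad G_n(P)-G_{n'}(P')=o(\log N)
$$

*uniformly as $N\to\infty$. If the defect is at most $\varepsilon$, both quantities are $O(\varepsilon)$ for all $n,n'\in\Sigma$, with a constant depending only on $\Sigma$.*

**Proof.** Put $c(n)=H_n(\delta_0)$. By MA2,

$$
\Big|\frac{c(n^{kl})}{kl}-\frac{c(n^k)}k\Big|\le\tau\log n\qquad(n^k\ge m_0).
$$

Exchanging $k$ and $l$ shows that $c(n^k)/k$ is a Cauchy sequence. MA2 for the factors $n^k,m^k$ shows that its limit is a dimension term. Taking $k=1$ and $l\to\infty$ gives $G_n(\delta_0)=o(\log n)$. For defect at most $\varepsilon$, the same argument gives $|G_n(\delta_0)|\le\varepsilon$.

All integers used below are at most $N^{K'}$, where $K'$ depends only on $K,b_1,b_2$. Let $\eta$ be the supremum of the errors (1) and the numbers $|G_n(\delta_0)|$, over $n,m\in\Sigma\cap[N,N^{K'}]$. We write $\approx$ for equality up to $C\eta$, where $C$ depends only on $b_1$. In general $\eta=o(\log N)$. For defect at most $\varepsilon$ we have $\eta\le\varepsilon$, and we may take $N=2$ and any $K$.

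*Adding zeros.* If $P$ belongs to both $\Delta_n$ and $\Delta_m$, it can be read in $\Delta_{nm}$ as $\delta_0\star P$ in two ways. Hence $G_n(P)\approx G_{nm}(P)\approx G_m(P)$. We may therefore omit the dimension and write $G(P)$.

*Dilations.* Let $M\cdot P$ be the image of $P$ under $i\mapsto Mi$, where $M\in\Sigma$. If $M\ge N$, then $M\cdot P=P\star\delta_0$ gives

$$
G(M\cdot P)\approx G(P). \tag{4}
$$

For smaller $M$, compare both sides with $G(M'M\cdot P)$, where $M'\in\Sigma$ and $M'\ge N$.

*Special translations.* Let $\xi=A/M\ge N$ with $A,M\in\Sigma$. Let $t\ge0$ be a multiple of the numerator of $\xi$ in lowest terms, so that $Mt=jA$ for an integer $j$. If $P$ is supported in $[0,\xi)$, its translate $P+t$ satisfies

$$
M\cdot(P+t)=\delta_j\star(M\cdot P),
$$

with the last factor in $\Delta_A$. Consequently

$$
G(P+t)-G(P)\approx G(\delta_j), \tag{5}
$$

and the right side does not depend on $P$.

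*All translations.* Let $\omega=\log b_2/\log b_1$, and choose positive fractions $i'/j'<\omega<i/j$ close to $\omega$. Both $b_1^i/b_2^j$ and $b_2^{j'}/b_1^{i'}$ exceed one.

If a prime divides $b_1b_2$ and has exponents $e_1,e_2$ in $b_1,b_2$, then $\omega e_1-e_2\ne0$. Its exponents in the two ratios therefore have opposite signs. Thus the reduced numerators of the ratios are coprime. Let $\xi,\xi'$ be their first powers exceeding $b_1N^K$, with coprime numerators $u,u'$.

Suppose that $s\ge0$ and that $P$ and $P+s$ are supported in $[0,b_1N^K)$. Choose $t\in[s,s+uu')$ with $u\mid t$ and $u'\mid t-s$. Apply (5) to $P$ with shift $t$, and to $P+s$ with shift $t-s$. It follows that $G(P+s)-G(P)$ is, up to $\approx$, independent of $P$. Taking $P=\delta_0$ identifies it:

$$
G(P+s)\approx G(P)+G(\delta_s).
$$

For $s<N^K$, iteration gives $G(\delta_{b_1s})\approx b_1G(\delta_s)$, while (4) gives $G(\delta_{b_1s})\approx G(\delta_s)$. So $G(\delta_s)\approx0$, and both claims follow. ∎

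Write $\|G\|=\limsup_n\sup_{\Delta_n}|G_n|/\log n$.

**Lemma 2.4.** *Let $\Sigma$ be nonlacunary. Let $G$ satisfy MA1, MA2 and $G_n(\delta_0)=o(\log n)$. Then $\|G\|<\infty$, and for every $\tau>0$ there is a kernel $g$ with*

$$
\|G-E^g\|\le3\tau,\qquad\sup|g|\le2\|G\|+4\tau.
$$

**Proof.** Lemma 2.3 applies with $a=0$. Fix $m\in\Sigma$ so large that $m\ge m_0(\tau)$, that $|G_m(\delta_i)|<\tau\log m$ for all $i$, and that $\sup|G_m|\le(\|G\|+\tau)\log m$. The last condition is empty if $\|G\|=\infty$.

Subtract from $G_m$ the linear function with the same values at the vertices, and take a Bernstein approximation. This gives a grid kernel $\gamma$ with $|\gamma-G_m|\le\tau\log m$. For $P\in\Delta_n$ put

$$
\Psi(r)=\frac1r\int\gamma(v_{x,r}(P))\,dx.
$$

Let $k$ be the least integer with $m^{k-1}\ge n\log n$. Then $k\log m=\log n+O(\log\log n)$. We claim that

$$
\Big|G_n(P)-\sum_{j=1}^k\Psi(\rho m^j)\Big|\le(2\tau+o(1))\log n \tag{6}
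$$

uniformly in $P$ and in $\rho\in(1/m,1]$.

First fix a $\rho$ that is a ratio of elements of $\Sigma$. Multiplying both elements by $n$, write $\rho=M/M'$ with $n\le M,M'=O(n)$. Choose $x$ uniformly from $(-\rho m^k,0]$. Let $T(x)$ be the sum of $\gamma(v_{y,\rho m^j}(P))$ over $1\le j\le k$ and $y\in x+\rho m^j\mathbb Z$. Its mean is the sum in (6), and $|T(x)|\le k\sup_{\Delta_m}|\gamma|$.

Except with probability at most $1/\log n$, the map

$$
\pi(i)=\Big\lfloor\frac{i-x}\rho\Big\rfloor=\Big\lfloor\frac{M'i+s}M\Big\rfloor,\qquad s=\lfloor-M'x\rfloor,
$$

sends $\{0,\dots,n-1\}$ into $\{0,\dots,m^k-1\}$. It is injective because $\rho\le1$. On this event, let $P'\in\Delta_{m^k}$ be the image of $P$.

The distribution $R=M'\cdot P+s$, read in rows of length $M$, has marginal $P'$. Its conditional distributions are point masses. All dimensions involved lie in $[n,n^3]$ for large $n$, so Lemma 2.3 and MA2 give

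$$
G_n(P)=G_{m^kM}(R)+o(\log n)=G_{m^k}(P')+o(\log n).
$$

On the other hand, $T(x)$ is the sum of the conditional entropies of the base $m$ digits of $P'$, computed with $\gamma$ in place of $G_m$. Hence $|T(x)-G_{m^k}(P')|\le2\tau k\log m$. Discarding the exceptional event changes the mean of $T$ by $O(1)$. This proves (6) for the fixed $\rho$.

When $r$ changes by $h$, each cell boundary moves by at most $|h|$. So $r\Psi(r)$ is $2mL$-Lipschitz. As $\Psi$ is bounded, it is Lipschitz in $\log r$, uniformly in $P$. The admissible ratios $\rho$ are dense, so approximation by finite sets of them proves (6) uniformly in $\rho$.

Average (6) with respect to $d\rho/(\rho\log m)$. The sum becomes

$$
\frac1{\log m}\int_1^{m^k}\Psi(r)\frac{dr}r=\frac{E_n^\gamma(P)}{\log m}+O(\log\log n).
$$

Thus $\|G-E^\gamma/\log m\|\le2\tau$. In particular, $\|G\|<\infty$.

It remains to make $\gamma$ continuous on $\mathcal M$. Choose a continuous partition of unity $(\psi_i)$ on $[0,1]$ that agrees with the cell indicators outside a set $B$ of small length $|B|$. Put

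$$
\tilde\gamma(\mu)=\gamma\Big(\big({\textstyle\int}\psi_i\,d\mu\big)_i\Big),\qquad
g(\mu)=\frac{\tilde\gamma(\mu)-\int\tilde\gamma(\delta_t)\,d\mu(t)}{\log m}.
$$

Then $g$ is a kernel, $\sup|g|\le2\|G\|+4\tau$, and $|g(\mu)\log m-\gamma(\mu)|\le4L\mu(B)$. Since $\int P(I)P^I(B)\,dx=r|B|$, we obtain

$$
\|E^g-E^\gamma/\log m\|\le4L|B|/\log m.
$$

This is at most $\tau$ when $|B|$ is small. ∎

**Proof of Theorem 2.1.** Adding a dimension term or a uniform $o(\log n)$ preserves MA2. So (3) implies MA2, by Lemma 2.2.

Conversely, let $G^{(0)}=H-a$, with $a$ from Lemma 2.3. Apply Lemma 2.4 repeatedly with $\tau=2^{-j}$. It yields kernels $g_j$ and remainders $G^{(j)}=G^{(j-1)}-E^{g_j}$, which again satisfy its hypotheses. For $j\ge1$,

$$
\|G^{(j)}\|\le3\cdot2^{-j},\qquad\sup|g_{j+1}|\le8\cdot2^{-j}.
$$

The series $g=\sum g_j$ therefore converges uniformly to a kernel, and $\|H-a-E^g\|=0$. ∎

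## 3. Shannon entropy

We now locate the Shannon entropy within this family. An entropy is *symmetric* if it is invariant under all permutations of the outcomes.

**Theorem 3.1.** *Let $\Sigma$ be nonlacunary and let $H$ satisfy MA1 and MA2. There are a dimension term $a$ and a constant $c$ such that $D_n=\sup_{\Delta_n}|H_n-a(n)-cS_n|$ has the following properties.*

1. *If the defect is at most $\varepsilon$, then $D_n\le C\varepsilon\log n$, where $C$ depends only on $\Sigma$.*
2. *If $H$ is symmetric, then $D_n=o(\log n)$. If in addition the defect is at most $\varepsilon$, then $D_n\le\varepsilon$.*

**Proof.** Take $a$ and $g$ from the proof of Theorem 2.1. Let $c$ be the value of $g$ at Lebesgue measure, and put $G=H-a-cS$.

When $r$ and $l/r$ are large, the windows inside $[0,l)$ carry almost all the weight in (2) for $U_l$. For these windows $U_l^I$ is close to Lebesgue measure. Hence $E_l^g(U_l)=c\log l+o(\log l)$.

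If $P\in\Delta_l$ and $r/l$ is large, then $P^I$ is close to a point mass. Hence $E_N^g(P)=E_l^g(P)+o(\log N)$, uniformly for $l\le N$. Therefore, uniformly for $l\le N$,

$$
G_N(U_l)=o(\log N),\qquad G_N(P)=O(\log l)+o(\log N)\quad(P\in\Delta_l). \tag{7}
$$

For defect at most $\varepsilon$ we also have

$$
|G_n(P)-G_{n^k}(P^{\star k})/k|\le\varepsilon. \tag{8}
$$

Under MA2 alone, (8) holds with $\tau\log n$ on the right when $n\ge m_0(\tau)$.

*Part 1.* By (7) and (8), $|G_n(U_n)|\le\varepsilon$ for $n\in\Sigma$. By Lemma 2.3, $G(P)$ is defined and translation invariant up to $O(\varepsilon)$ for every finitely supported distribution on the integers.

The function $f(t)=G_{b_1}(t\delta_0+(1-t)\delta_1)$ is continuous. Suppose that the support of $P'$ lies to the left of the support of $P''$. After a common translation, they occupy the first two rows of an array with sufficiently long rows. Thus

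$$
G(tP'+(1-t)P'')=f(t)+tG(P')+(1-t)G(P'')+O(\varepsilon). \tag{9}
$$

Split $U_l$ after its first $M$ points, where $M$ is the largest number $b_1^j<l$ with $j\ge0$. This gives

$$
|G(U_l)|\le\sup|f|+O(\varepsilon)+(1-1/b_1)|G(U_{l-M})|.
$$

By induction, $G(U_l)$ is bounded in $l$.

Now fix $l$ and $n'\in\Sigma$ with $n'>l$. Choose $n,M\in\Sigma$ with $n/M$ decreasing to $l$, and read $U_n$ as an array with $n'$ rows of length $M$. Its marginal tends to $U_l$. The first $l$ conditional distributions equal $U_M$. The remaining occupied row is uniform on an interval, and its weight tends to zero. By (1) and the continuity of $G_{n'}$, we get $G(U_l)=O(\varepsilon)$.

Applying (9) to uniform distributions now gives $f(t)=O(\varepsilon)$ for rational $t$, and hence for all $t$. Finally, bisect $\{0,\dots,n-1\}$ repeatedly and use (9) at each level. There are $O(\log n)$ levels, each of total weight at most one, so $G_n=O(\varepsilon\log n)$.

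*Part 2.* Fix $P\in\Delta_n$ and let $N=n^k$. Regard $P^{\star k}$ as an element of $\Delta_{N^2}$. By Lemma 2.3, this changes $G$ by $o(k)$.

Group the outcomes of $P^{\star k}$ according to how often each digit occurs. There are at most $(k+1)^n$ groups, and the probability is constant on each. Permute the outcomes so that the groups occupy initial segments of the first rows of an $N\times N$ array.

By (7), $G_N$ is $o(k)$ at the marginal and, uniformly, at the conditional distributions. So MA2 gives $G_{n^k}(P^{\star k})=o(k)$. Both assertions now follow from (8). ∎

**Corollary 3.2.** *Let $b_1,b_2\ge2$, and let $H_{b_1},H_{b_2}$ be continuous. Suppose that for every distribution on $b_1b_2$ outcomes, the value $H(P)+\sum p_kH(Q_k)$ is the same for consecutive rows of length $b_1$ as for consecutive rows of length $b_2$. If $\log b_1/\log b_2$ is irrational, then*

$$
H_{b_i}=cS_{b_i}+a_i\qquad(i=1,2)
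$$

*for some constants $c,a_1,a_2$. For every other pair $b_1,b_2$ there are solutions not of this form.*

**Proof.** Let $\Sigma$ be generated by $b_1,b_2$. For $n\in\Sigma$, choose a factorization into these two numbers and define $H_n=\sum_jH(X_j|X_{<j})$. By hypothesis, exchanging two adjacent factors does not change this sum. By irrationality, $n$ determines the number of factors of each kind.

Thus $H$ is well defined, continuous and of defect zero, and Theorem 3.1 applies. In the rational case, the expected digit sum from Section 2 is a solution of a different form. ∎

The next theorem shows that the factor $\log n$ in Theorem 3.1 is necessary, even under the remaining axioms of Khinchin. Here $\Sigma=\{2,3,\dots\}$.

**Theorem 3.3.** *Let $d\ge2$ and $b=20d$. Let $\varphi$ be a smooth function on $\Delta_d$ that vanishes near the boundary and near $U_d$. There are an entropy $W$ and a constant $C$ such that, for all sufficiently small $|\theta|$, the entropy $H=S+\theta W$ has the following properties.*

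1. *Each $H_n$ is continuous, concave and nonnegative, and $H_{n+1}(P,0)=H_n(P)$.*
2. *$H_n(P)\le H_n(U_n)=\log n$.*
3. *The defect of $H$ is at most $C|\theta|$.*
4. *If $P\in\Delta_d$ and $\tilde P=(P,0,\dots,0)\in\Delta_b$, then for every $k\ge1$,*

$$
H_{b^k}(\tilde P^{\star k})=k\big(S_d(P)+\theta\varphi(P)\big).
$$

**Proof.** Use $m=6d-3$ cells, numbered from zero. For $0\le i<d$, call the union of cells $6i,6i+1,6i+2$ the $i$th *core*, and let $V_i$ be its mass. Choose a smooth $\chi$ with $\chi=0$ on $[0,9/10]$ and $\chi(1)=1$. Extend $\varphi$ homogeneously of degree one, and define

$$
\gamma(v)=\varphi(V)\,\chi\Big(\frac{|V|}{|v|}\Big)\,\frac{v_1}{V_0}\,\frac{v_{m-2}}{V_{d-1}},
$$

with value zero if some $V_i=0$. This is a smooth grid kernel.

For $y<y'$, let $w$ be the measure of the windows with $y$ in cell $1$ and $y'$ in cell $m-2$. It is positive and finite. By translation and dilation invariance, it does not depend on $y,y'$. Put $W=W^\gamma/w$. Expandability is immediate, and Lemma 2.2 gives continuity and property 3.

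*Concavity.* For $P\in\Delta_n$ set

$$
\Phi(r)=-\frac1r\int P[x,x+r)\log P[x,x+r)\,dx.
$$

Then $\Phi(r)=S_n(P)$ for $r\le1$, and $\Phi(r)\to0$ as $r\to\infty$. Using $S_m$ in place of a grid kernel gives

$$
W^{S_m}(P)=\int_0^\infty\big(\Phi(r/m)-\Phi(r)\big)\frac{dr}r=S_n(P)\log m.
$$

So $H$ is the window integral of $S_m/\log m+\theta\gamma/w$. For small $|\theta|$ this function is concave, since $S_m$ is strongly concave. Its homogeneous extension is then concave, and so is $H_n$. As $H_n$ vanishes at the vertices, it is nonnegative.

*Maximality.* We show that $W=0$ near $U_n$. Only finitely many linear maps $v_{x,r}$ occur on $\Delta_n$, so it suffices to consider one window.

If some core contains no outcome, the integrand vanishes identically. If every core contains exactly one, then $V(U_n)$ is proportional to $U_d$, near which $\varphi$ vanishes. Otherwise let $l\ge2$ be the largest number of outcomes in a core. Each of the $d-1$ gaps between cores is as long as a core, so it contains at least $l-1$ outcomes. At $U_n$ we then have

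$$
\frac{|V|}{|v|}\le\frac{dl}{dl+(d-1)(l-1)}\le\frac45,
$$

and $\chi$ vanishes nearby. Thus $H_n=S_n$ near $U_n$, and concavity gives property 2.

*Products.* The atoms of $\mu=\tilde P^{\star k}$ have $k$ base $b$ digits, all less than $d$. A *cluster* of level $j$, where $0\le j<k$, is obtained by fixing the digits above the place $b^j$. The digit in that place divides a cluster $A$ into parts $A_0,\dots,A_{d-1}$, each of diameter less than $b^j/20$.

If the highest place in which two atoms differ is $b^j$, their distance lies in $(0.95\,b^j,\ db^j)$. Distances belonging to different levels thus differ by a factor greater than $19$.

Suppose that a window with cell length $s$ has $\gamma(v)\ne0$. Choose an atom $y_i$ in each core, with $y_0$ in cell $1$ and $y_{d-1}$ in cell $m-2$. Consecutive distances lie in $(3s,9s)$, so they all have the same level. The $d$ atoms therefore lie in distinct parts of one cluster $A$, and $y_i\in A_i$. If $P$ has a zero entry this is impossible, and $W(\mu)=0=k\varphi(P)$. We may now assume that $P$ is strictly positive.

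Conversely, let $A$ have level $j$. Suppose that $y\in A_0$ lies in cell $1$ and $y'\in A_{d-1}$ lies in cell $m-2$. Then

$$
(6d-7)s<y'-y<(6d-5)s,\qquad0.95(d-1)b^j<y'-y<db^j.
$$

These inequalities give $s>b^j/20$ and $r<2db^j$. The second bound shows that the window contains no atom outside $A$.

The point $y+i(y'-y)/(d-1)$ lies both in cell $6i+1$ and in the convex hull of $A_i$. By the first bound, all of $A_i$ lies in core $i$. Hence $V=\mu(A)P$ and $|V|=|v|$.

Let $Y_A$ and $Y_A'$ be independent, with the laws of $\mu$ conditioned on $A_0$ and $A_{d-1}$. We have shown that, for every window,

$$
\gamma(v)=\varphi(P)\sum_A\mu(A)\Pr\big(Y_A\in\text{cell }1,\ Y_A'\in\text{cell }m-2\big),
$$

where at most one term is nonzero. Each probability integrates to $w$. The clusters of each level have total mass one, so $W(\mu)=k\varphi(P)$. ∎

To see that Theorem 3.1 is sharp, take $n=b^k$ and any constants $a,c$. The value of $(1-c)S_n-a$ at $\tilde P^{\star k}$ lies between its values at $\delta_0$ and $U_n$, where $W$ vanishes. Therefore

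$$
\sup_{\Delta_n}|H_n-a-cS_n|\ge\frac{|\theta|\sup|\varphi|}{2\log b}\,\log n.
$$

Since $W$ depends linearly on $\varphi$, this also shows that the multiscale entropies form an infinite dimensional space modulo exact solutions and $o(\log n)$.

The discrepancy is not confined to distributions with zero entries. The rate $\lim_kH(R^{\star k})/k$ is within $C|\theta|/k$ of its $k$th term, so it is continuous on $\Delta_b$. For $\theta\varphi\ne0$ it therefore differs from $S_b(R)$ at some strictly positive $R$.

## 4. Nath entropy

Fix $\alpha>0$, $\alpha\ne1$, and $\lambda\ne0$. The escort weights and the Nath entropy are

$$
p_k^{(\alpha)}=\frac{p_k^\alpha}{\sum_ip_i^\alpha},\qquad\mathcal N_n(P)=\frac1\lambda\log\sum_kp_k^\alpha.
$$

The Rényi entropy is the case $\lambda=1-\alpha$. We fix the exponential mean that belongs to these entropies, and let $\varepsilon(n,m)$ be the supremum of

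$$
\Big|H_{nm}(PQ)-H_n(P)-\frac1\lambda\log\sum_kp_k^{(\alpha)}e^{\lambda H_m(Q_k)}\Big|.
$$

The escort of a joint distribution differs in general from the joint distribution of the escorts, as Jizba and Korbel emphasize [19]. This difference makes the law rigid. In the remaining sections $\Sigma$ may be lacunary, and no regularity is assumed.

**Theorem 4.1.** *Let $H$ be an entropy on $\Sigma$.*

1. *If $\varepsilon(n,m)\le\varepsilon$ for all $n,m$, there are $\kappa\in\{0,1\}$ and a dimension term $a$ with $|H_n-\kappa\mathcal N_n-a(n)|\le\varepsilon$.*
2. *If $\varepsilon(n,m)=o(\log nm)$ as $\min(n,m)\to\infty$, there are $\kappa\in\{0,1\}$ and a function $u$ with $H_n=\kappa\mathcal N_n+u(n)+o(\log n)$ uniformly.*

**Proof.** Put $h=\lambda H$ and $s=\lambda\mathcal N$. Take $P=(p_0,p_1,0,\dots,0)\in\Delta_n$ with $p_0,p_1>0$, and write $\pi_k=p_k^{(\alpha)}$. Let $Q_0,Q_1\in\Delta_m$ and $R_0,R_1\in\Delta_l$. Consider the distribution with marginal $P$ and rows $Q_k\star R_k$.

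Evaluating $h$ with rows of length $ml$ gives

$$
h(P)+\log\sum_k\pi_ke^{h(Q_k)+h(R_k)}.
$$

Evaluating it with rows of length $l$ gives

$$
h(P)+\log\sum_k\pi_ke^{h(Q_k)}+\log\frac{\sum_k\pi_ke^{s(Q_k)+h(R_k)}}{\sum_k\pi_ke^{s(Q_k)}}.
$$

The two expressions differ by at most

$$
\eta=|\lambda|\big(\varepsilon(n,ml)+\varepsilon(m,l)+\varepsilon(nm,l)+\varepsilon(n,m)\big).
$$

Set

$$
A=h(R_1)-h(R_0),\qquad B=(h-s)(Q_1)-(h-s)(Q_0).
$$

The two pairs can be labelled independently, so we may assume $A,B\ge0$. With $\sigma(t)=\log(1+e^t)$ and $t=\log(\pi_1/\pi_0)+s(Q_1)-s(Q_0)$, the difference of the two expressions is

$$
\sigma(t+A+B)-\sigma(t+A)-\sigma(t+B)+\sigma(t).
$$

Choose $P$ so that $t=-(A+B)/2$. The difference becomes

$$
2\log\frac{\cosh((A+B)/4)}{\cosh((A-B)/4)}\ge\min(A,B)-\log4.
$$

Writing $\operatorname{osc}$ for the supremum minus the infimum, we conclude that

$$
\min\{\operatorname{osc}h_l,\ \operatorname{osc}(h_m-s_m)\}\le\eta+\log4. \tag{10}
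$$

In part 1, the right side is bounded independently of $l$ and $m$. So for one $\kappa\in\{0,1\}$, the functions $F_n=H_n-\kappa\mathcal N_n$ have uniformly bounded oscillation.

Moreover, $|F(P\star Q)-F(P)-F(Q)|\le\varepsilon$. Hence $\lim_kF(P^{\star k})/k$ exists and is within $\varepsilon$ of $F(P)$. By bounded oscillation, the limit depends only on the dimension $n$ of $P$. Evaluation at point masses shows that it is a dimension term.

In part 2, (10) with $n=l=m$ shows that the smaller of $\operatorname{osc}h_m$ and $\operatorname{osc}(h_m-s_m)$ is $o(\log m)$. Their sum is at least $\operatorname{osc}s_m=|1-\alpha|\log m$, so the larger is at least half of this.

Consecutive elements of $\Sigma$ have bounded ratio. Applying (10) to them, in both orders and with $n=m$, shows that the smaller oscillation is eventually always the same one of the two. This proves part 2. ∎

## 5. Tsallis entropy

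Keep $\alpha$ and $\lambda$ as in Section 4. The Havrda–Charvát–Tsallis entropy is $(\sum p_k^\alpha-1)/\lambda$. With $x\oplus_\lambda y=x+y+\lambda xy$, its strong additivity law equates

$$
X=T_{nm}(PQ)\qquad\text{and}\qquad Y=T_n(P)\oplus_\lambda\sum_kp_k^{(\alpha)}T_m(Q_k).
$$

**Theorem 5.1.** *Let $T$ be an entropy on $\Sigma$ with $Z=1+\lambda T>0$.*

1. *If $|\log(1+\lambda X)-\log(1+\lambda Y)|\le\varepsilon$ for all joint distributions, there are $\kappa\in\{0,1\}$ and a dimension term $a$ with*

$$
\Big|\log Z_n(P)-\kappa\log\sum_kp_k^\alpha-a(n)\Big|\le\varepsilon.
$$

2. *If $|X-Y|$ is uniformly bounded and $\sup_{n,P}Z_n(P)=\infty$, then $X=Y$ identically. In that case $Z_n(P)=e^{a(n)}(\sum_kp_k^\alpha)^\kappa$ for some such $\kappa$ and $a$.*

**Proof.** We have $1+\lambda Y=Z(P)\sum_kp_k^{(\alpha)}Z(Q_k)$. Part 1 is therefore Theorem 4.1 applied to $H=\lambda^{-1}\log Z$.

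For part 2, fix $P$ and the $Q_k$. The distribution $(PQ)\star R$ can also be read as having marginal $P$ and rows $Q_k\star R$. Comparing the two evaluations gives

$$
Z(R)\,\Big|Z(PQ)-Z(P)\sum_kp_k^{(\alpha)}Z(Q_k)\Big|=O(1+Z(P))
$$

uniformly in $R$. Letting $Z(R)\to\infty$ gives $X=Y$. Part 1 with $\varepsilon=0$ completes the proof. ∎
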